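# Normalized Rank: The Memory Cost of Relative Position Encoding on Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention decodes a sequence with a small state, but adding a relative position encoding can destroy this property. PermuteFormer identifies the encodings that can be absorbed exactly into query and key features. We ask which encodings can be decoded accurately in small memory by any method at all, and we answer this for every nonnegative encoding. The answer is a single number, the *normalized rank* $\kappa(\delta)$. It is the size of the largest matrix of similarities between past keys and future queries whose determinant exceeds $\delta^{\text{size}}$ times a slightly regularized permanent. With $d$-dimensional values and error $\varepsilon$, every randomized decoder needs $d\,\kappa(15\varepsilon)$ bits. A deterministic one-pass decoder matches this up to logarithmic factors when keys and values have comparable size. A randomized version is linear in the values and attains the same error, averaged over positions, in time polynomial in $\kappa$ per token. By contrast, recurrences that depend on position alone can be exponentially larger than necessary.

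## 1 Introduction

Performer (Choromanski et al., 2021) writes the similarity of a query and a key as an inner product of nonnegative features. A unidirectional model can then summarize its whole past in a state of fixed size. The relative position encodings of Shaw et al. (2018) and T5 (Raffel et al., 2020) do not preserve this form, because the weight of every old token changes at every step.

Chen (2021) resolved the conflict by restricting the encoding. That paper multiplies the features at positions $i$ and $j$ by matrices $\mathbf M_i$ and $\mathbf N_j$, and asks that the result be relative, bounded and positive. Its Proposition 1 shows that all relative solutions come from powers of one matrix. PermuteFormer takes that matrix to be a scaled permutation.

This settles exact computation by one mechanism. It leaves open the question behind it: *which relative position encodings can linear attention afford?* Small errors are harmless, and a recurrence may adapt to the keys it has seen. Matrix rank does not answer this question, since an arbitrarily small perturbation can make it maximal.

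We show that the right replacement for rank comes from the positivity requirement. Rank asks whether a determinant is nonzero. For a nonnegative matrix, one can ask how large the determinant is compared with the permanent, which is the same sum without cancellation. The ratio is unchanged by rescaling rows, as normalization does, and by rescaling columns, as the magnitudes of the keys do. We prove that this ratio determines the memory cost of the encoding.

**Contributions**

- We determine the one-pass memory of every nonnegative relative position encoding, at every accuracy, up to logarithmic factors and the cost of writing down a key (Theorem 1). The lower bound holds for all randomized algorithms. The upper bound is deterministic, so it also holds when tokens are generated from earlier outputs.
- We show that small memory implies small time (Theorem 2). Suppose any algorithm decodes an encoding with polylogarithmic memory per value coordinate. Then a key-gated linear recurrence decodes it in time nearly linear in the length, with the error averaged over positions.
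- We evaluate the normalized rank for common encodings. For sliding windows, we prove an exponential gap between the optimum and every recurrence whose coefficients depend only on position (§4).

## 2 Related Work

**Relative Position Encoding.** RoPE (Su et al., 2021), like PermuteFormer, transforms features by powers of a matrix. Luo et al. (2021) apply an arbitrary relative bias to Performer with the fast Fourier transform, which keeps the whole sequence in memory. For exact online convolution, Andersson and Yehudayoff (2025) bound space through Hankel rank, in the tradition of Kronecker's theorem. Our result is a counterpart for approximate, normalized attention. Input-dependent transitions are now common in practice (Yang et al., 2024).

**Decaying Sums.** Datar et al. (2002) approximate sliding-window sums in polylogarithmic space. Cohen and Strauss (2003) extend this to non-increasing decay functions. These results concern scalar, monotone weights. We allow arbitrary matrix-valued weights and give a matching lower bound for each one.

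**Recent Work on Compressing Attention.** Kochetkova et al. (2025), Chen et al. (2026) and Liberty et al. (2026) bound the memory of softmax attention with bounded queries and keys. The last two give nearly tight bounds. Their inputs and error norms differ from ours, and their analyses use the exponential kernel. Chen et al. list adaptively generated inputs as an open problem in their setting.

For constraint satisfaction, non-redundancy governs sparsifier size (Brakensiek and Guruswami, 2025) and is the basis of a characterization of streaming space (Brakensiek et al., 2026). Our parameter plays a similar role for real-valued similarities and also captures the dependence on accuracy.

**Techniques.** Lower bounds by determinants and volumes appear in Lovász et al. (1986) and Hardt and Talwar (2010). Our decoder uses merge-and-reduce (Bentley and Saxe, 1980) and the standard log-determinant potential. It rounds along Cholesky directions, as do the Gram–Schmidt walk (Bansal et al., 2018) and LDLQ (Chee et al., 2023). The new steps are an inequality that turns determinant-to-permanent ratios into spectral decay (Lemma A.1), and a pivot rule that keeps the stored values bounded under repeated compression (Lemma A.3).

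## 3 Methods

We consider one unidirectional attention head.

### 3.1 Performer with an Arbitrary Encoding

An **encoding** is any sequence of nonnegative $m\times m$ matrices $\mathbf K(0),\dots,\mathbf K(L-1)$, where $L\ge2$. Token $i$ has a query feature $\phi_i\in\mathbb R^m_+$, a key feature $c_i\psi_i$, and a value $v_i\in[-1,1]^d$. The direction $\psi_i$ lies in a fixed finite set $\mathcal K\subset\mathbb R_+^m$, for example the vectors representable at a given precision. The **gain** $c_i$ lies in $\{0\}\cup[1/\Lambda,1]$. The dynamic range $\Lambda$ is any number with $\Lambda\ge L^2$. The output is

$$
y_i=\frac{\sum_{j\le i}c_j\,\phi_i^\top\mathbf K(i-j)\psi_j\;v_j}{\sum_{j\le i}c_j\,\phi_i^\top\mathbf K(i-j)\psi_j}.
$$

Positions where the denominator vanishes carry no requirement.

PermuteFormer has $\mathbf K(t)=r^t\mathbf P_\pi^{-t}$. A T5-style bias has $\mathbf K(t)=f(t)\mathbf I$. With one-hot features, the model includes every nonnegative similarity on finite sets of queries and keys, such as quantized softmax attention with RoPE or Shaw's encoding.

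A **decoder** knows the encoding and the current position. It reads the tokens once, in order, and outputs $\hat y_i$ on reading token $i$. Its **memory** is the number of bits it carries from one token to the next. Random bits are free.

### 3.2 Normalized Rank

A **cut matrix** of size $s$ is a matrix

$$
X_{ab}=e_{\alpha_a}^\top\mathbf K(i_a-j_b)\,\psi_b\qquad(a,b\in[s]),
$$

where $\alpha_a\in[m]$, $\psi_b\in\mathcal K$, and $1\le j_1<\dots<j_s<i_a\le L$ for all $a$. Let $X^\Lambda$ be obtained from $X$ by raising each entry to at least $1/\Lambda$ times the largest entry of its row.

**Definition.** The *normalized rank* $\kappa(\delta)$ is the largest $s$ for which some cut matrix of size $s$ satisfies

$$
|\det X|>\delta^s\operatorname{per}X^\Lambda .
$$

For $\delta<1$, there is no such $s$ only if all cut matrices vanish. No memory is needed in that case, so we assume $\kappa\ge1$. For $m=1$, letting $\delta\to0$ recovers the largest rank of a Hankel block of the encoding.

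Put $\ell=\ln(mLd\ln\Lambda/\varepsilon)$. A **slot** holds one position, one key direction, one weight and one vector in $\mathbb R^{d+1}$. All implied constants are absolute.

**Theorem 1.** *Let $0<\varepsilon\le1/30$. The following hold for every encoding.*

1. *Suppose a randomized decoder has expected absolute error at most $\varepsilon$ in each output coordinate, on each fixed input. Then its memory is at least $d\,\kappa(15\varepsilon)$ bits.*
2. *For each $\delta\in[\varepsilon,1/2]$, there is a deterministic decoder with $\|\hat y_i-y_i\|_\infty\le\varepsilon$ on all inputs and at all positions. It stores $O(\kappa(\delta)(\delta/\varepsilon)^2\ell^8)$ slots of $O(d\ell+\log|\mathcal K|)$ bits each.*

The proof is in Appendix A. Suppose $\log|\mathcal K|=O(d\ell)$, as when there are $O(d)$ features of $O(\ell)$ bits each. Taking $\delta=15\varepsilon$ gives

$$
d\,\kappa(15\varepsilon)\ \le\ \text{optimal memory}\ \le\ O(\ell^9)\cdot d\,\kappa(15\varepsilon).
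$$

Taking $\delta=1/2$ shows that an encoding decodable with $B$ bits at error $1/30$ is decodable with $O(B\ell^9/\varepsilon^2)$ bits at every smaller error $\varepsilon$.

### 3.3 The Decoder

For a large constant $C$, set

$$
s=\kappa(\delta)+1,\quad h=\lfloor\log_2L\rfloor+1,\quad \tau=\frac{\varepsilon}{160h},\quad \gamma=\frac{\tau}{C\sqrt\ell},\quad \eta=\frac1{Ch\sqrt\ell}.
$$

Let $n$ be a sufficiently large constant multiple of $s(\delta/\varepsilon)^2\ell^7$.

**Insertion.** A token $x$ with $c_x>0$ becomes a slot. Its weight $w_x$ is the power of two with $c_x\le w_x<2c_x$. Its vector is $u_x=(c_x/w_x)(v_x,1)$.

**Output.** At position $i$, sum $\phi_i^\top\mathbf K(i-x)\psi_x\,w_xu_x$ over the stored slots, and add the exact term of token $i$. Divide the first $d$ coordinates by the last and clip to $[-1,1]$. If the last coordinate is not positive, output $0$.

**Merging.** Past positions are divided into dyadic blocks, as in a binary counter. There are at most $h$ blocks, each with at most $n$ slots. Two blocks of equal length are merged, and the result $B$ is compressed if it has more than $n$ slots.

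Let $t_B$ be the last position of $B$. A **future row** is a pair $q=(i,\alpha)$ with $t_B<i\le L$ and $\alpha\in[m]$. Write $H_{qx}=e_\alpha^\top\mathbf K(i-x)\psi_x$.

A compression multiplies each weight by at most $4$, so all stored weights lie in $[1/\Lambda,\Lambda]$. Split the slots of $B$ into four classes, with weight ratios at most $\sqrt\Lambda$ within each class. For a class $J$, define

$$
W_J(q)=\sum_{x\in J}w_xH_{qx},\qquad A_{qx}=\frac{w_xH_{qx}}{W_J(q)}. \tag{1}
$$

Let $A_q\in\mathbb R^J$ be the vector with these entries, with $A_q=0$ if $W_J(q)=0$. Each class is processed in three steps.

1. **Select rows.** Start with $\Sigma=I$. While some future row has $A_q^\top\Sigma A_q>\gamma^2$, add $\gamma^{-2}A_qA_q^\top$ to $\Sigma^{-1}$.
2. **Order slots.** Run Cholesky elimination on $\Sigma$, always pivoting on the *smallest* remaining diagonal entry. This gives $\Sigma=\sum_j\sigma_jz^j(z^j)^\top$, where $z^j_j=1$ and $z^j$ vanishes on earlier pivots. Call $j$ *free* if $\sigma_j\ge1-\eta^2$.
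3. **Round.** For each free $j$ in pivot order, draw $\xi_j=3$ with probability $1/4$ and $\xi_j=-1$ otherwise. Add $\xi_jz^j_xu_j$ to $u_x$ for every later $x$. Multiply $w_j$ by $1+\xi_j$, and delete slot $j$ if its weight is zero.

A row **passes** if $A_q^\top\Sigma A_q\le\gamma^2$ in all four classes. Let $W_B(q)$ be the sum of the four values $W_J(q)$ before compression. The compression **succeeds** if:

- **(a)** at most $n$ slots remain;
- **(b)** no coordinate of any $u_x$ moves by more than $1/(8h)$;
- **(c)** for every passing row $q$, no coordinate of $\sum_xH_{qx}w_xu_x$ moves by more than $\tau W_B(q)$.

The deterministic decoder takes the lexicographically first successful choice of the $\xi_j$. It rounds vectors to multiples of $\tau$ after each insertion and compression.

### 3.4 Computational Cost

The deterministic decoder inspects every future row, so it is efficient in memory only. We now change it in two ways.

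First, we draw the $\xi_j$ at random, skip the rounding to multiples of $\tau$, and discard surplus slots if (a) fails. The matrix $S_i$ of stored vectors then obeys

$$
S_i=G_iS_{i-1}+b_i\,(v_i,1)^\top, \tag{2}
$$

where $G_i$ and $b_i$ depend only on positions, keys and random bits. We call this a **key-gated linear recurrence**. Second, Step 1 tests only a random sample of future positions at each dyadic distance.

**Theorem 2.** *For every encoding, and for $\varepsilon,\delta$ as in Theorem 1, there is a key-gated linear recurrence with $O(\kappa(\delta)(\delta/\varepsilon)^2\ell^8)$ slots such that, on each fixed input,*

$$
\frac1L\sum_{i=1}^L\mathbb E\,\|\hat y_i-y_i\|_\infty\le\varepsilon .
$$

*Given $\kappa(\delta)$ and lookup access to $\mathbf K$, it uses $d\cdot\operatorname{poly}(\kappa(\delta),m,\ell,1/\varepsilon)$ real arithmetic operations per token.*

The proof is in Appendix B. By Theorem 1, any decoder with $B$ bits, however slow, certifies that $\kappa(15\varepsilon)\le B/d$. It therefore implies a decoder with total time $Ld\cdot\operatorname{poly}(B/d,m,\ell,1/\varepsilon)$.

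## 4 Evaluation on Common Encodings

### 4.1 Results

A **bias** is an encoding $f(t)$ with $m=1$ and $\mathcal K=\{1\}$. Performer with $\mathbf K(t)=f(t)\mathbf I$ and key coordinates in $\{0\}\cup[1/\Lambda,1]$ can be decoded with $m$ copies of the decoder for $f$, by adding numerators and denominators.

**Proposition 1.** *For $\delta\le1/2$, the bounds in Table 1 hold.*

| | Encoding | $\kappa(\delta)$ |
|---|---|---|
| 1 | $\mathbf K(i-j)=\mathbf M_i^\top\mathbf N_j$ with $l\times m$ factors | $\le l$ |
| 2 | PermuteFormer, with $L>m$ and $e_1,\dots,e_m\in\mathcal K$ | $=m$ |
| 3 | Bias in $[1,F]$ with total variation $V$, such as T5 | $\le e(F+V)/\delta$ |
| 4 | Any bias in $[1,F]$ | $\le(eF/\delta)^2$ |
| 5 | Non-increasing bias, with $\beta=\max\{1,\ln\min(\Lambda,f(1)/f(L-1))\}$ | $\le8e\beta/\delta$ |

*Table 1: Normalized rank of common encodings.*

*For sufficiently small $\delta$ and large $L$, the orders $1/\delta$, $1/\delta^2$ and $\beta/\delta$ in rows 3–5 are attained. The last is attained by a step of height $e^\beta$ for $1\le\beta\le\ln\Lambda$, and by a hard window, whenever the width lies between $\beta/\delta$ and $L/2$.*

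The proof is in Appendix C. Small decoders for rows 3–5 can also be built from histograms or sampling. Here one formula gives all of them, together with the lower bounds. Row 2 shows that no decoder for PermuteFormer's own kernel can use fewer than $md$ bits, even at constant error.

### 4.2 Removing the Gates

Call a recurrence **position-only** if it has the form $S_i=G_iS_{i-1}+c_i\,b_i(v_i,1)^\top$ and reads its numerator and denominator from $o_i^\top S_i$. Here $G_i,b_i,o_i$ are real and depend only on $i$. For a bias, this class contains every feature transformation of Chen (2021), including the signed and non-relative ones.

**Proposition 2.** *Let $f(t)=1$ for $t\le\omega$ and $f(t)=0$ otherwise, where $\omega\le L/2$. A position-only recurrence with error at most $1/30$ on all inputs has more than $\omega/2$ rows in its state.*

The proof is in Appendix C. For this window, $\kappa(15\varepsilon)=O(\ln\Lambda/\varepsilon)$. With $\omega=\lfloor L/2\rfloor$, $\Lambda=L^2$ and fixed $d,\varepsilon$, gating thus reduces the state from linear to polylogarithmic in $L$.

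## 5 Conclusions

The memory cost of a relative position encoding is determined by the ratios of determinants to permanents of its cut matrices. Randomization saves at most logarithmic factors, and encodings that are cheap in memory are also cheap in time.

The results have limits. The logarithmic factors are large, and we report no experiments. The lower bound is a worst case over key gains, so particular inputs may be easier. The fast decoder controls the average error over positions. We do not know whether the same running time is possible with a guarantee at every position.

## References

- J. D. Andersson and A. Yehudayoff. 2025. On the space complexity of online convolution. arXiv:2505.00181.
- N. Bansal, D. Dadush, S. Garg and S. Lovett. 2018. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *STOC*.
- J. Bentley and J. Saxe. 1980. Decomposable searching problems I. *J. Algorithms*.
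- J. Brakensiek and V. Guruswami. 2025. Redundancy is all you need. *STOC*.
- J. Brakensiek, A. Putterman, A. Sharma and S. Velusamy. 2026. Cores characterize the one-pass streaming complexity of CSPs. arXiv:2610.07455.
- J. Chee, Y. Cai, V. Kuleshov and C. De Sa. 2023. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. 2026. Towards tight bounds for streaming attention. arXiv:2606.07205.
- P. Chen. 2021. PermuteFormer: Efficient relative position encoding for long sequences. *EMNLP*.
- K. Choromanski et al. 2021. Rethinking attention with Performers. *ICLR*.
- E. Cohen and M. Strauss. 2003. Maintaining time-decaying stream aggregates. *PODS*.
- M. Datar, A. Gionis, P. Indyk and R. Motwani. 2002. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*
- G. Egorychev. 1981. The solution of van der Waerden's problem for permanents. *Adv. Math.*
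- D. Falikman. 1981. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes*.
- M. Hardt and K. Talwar. 2010. On the geometry of differential privacy. *STOC*.
- E. Kochetkova et al. 2025. Streaming attention approximation via discrepancy theory. *NeurIPS*.
- E. Liberty, A. Andoni and E. Kleiner. 2026. Nearly optimal attention coresets. arXiv:2605.05602.
- L. Lovász, J. Spencer and K. Vesztergombi. 1986. Discrepancy of set-systems and matrices. *European J. Combin.*
- S. Luo et al. 2021. Stable, fast and accurate: Kernelized attention with relative positional encoding. *NeurIPS*.
- C. Raffel et al. 2020. Exploring the limits of transfer learning with a unified text-to-text transformer. *JMLR*.
- P. Shaw, J. Uszkoreit and A. Vaswani. 2018. Self-attention with relative position representations. *NAACL*.
- R. Sinkhorn. 1964. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*
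- J. Su et al. 2021. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864.
- S. Yang et al. 2024. Gated linear attention transformers with hardware-efficient training. *ICML*.

## A Proof of Theorem 1

Throughout, $\delta\le1/2$ and $s=\kappa(\delta)+1$. Thus every cut matrix of size $s$ satisfies $|\det X|\le\delta^s\operatorname{per}X^\Lambda$. We write $D_b$ for the diagonal matrix of a vector $b$.

**Lemma A.1.** *Let $J$ be a set of slots at distinct positions, with weight ratios at most $\sqrt\Lambda$. Let $b$ be a probability distribution on rows that lie after all of $J$ and have $W_J(q)>0$. Define $A$ by (1). There is a positive vector $\mu\in\mathbb R^J$ with sum $2$ such that the squared singular values $\lambda_1\ge\lambda_2\ge\cdots$ of $G=D_b^{1/2}AD_\mu^{-1/2}$ satisfy*

$$
\sum_{k\ge s}\lambda_k\le8\delta^2s,\qquad \sum_k\lambda_k\le3s .
$$

*Proof.* Let $N=|J|\le L$. Add $1/N$ to every entry of $A$ to get $A'$, and put

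$$
\mu=A'^\top b,\qquad G'=D_b^{1/2}A'D_\mu^{-1/2}.
$$

The rows of $A'$ sum to $2$. By Cauchy–Schwarz,

$$
\sum_qb_q(A'y)_q^2\le2\sum_x\mu_xy_x^2\quad\text{for all }y,
$$

so $\|G'\|^2\le2$. The same argument gives $\|G\|^2\le1$. Since $\mu_x\ge1/N$, we have $\|G'-G\|_F^2\le1$. Writing $T=\|G\|_F^2$ and $T'=\|G'\|_F^2$, we get $T'\le2T+2$.

Let $X=H_{I,U}$ be an $s\times s$ submatrix, which is a cut matrix. If $x'$ maximizes row $q$ of $X$, then

$$
\frac{w_xX^\Lambda_{qx}}{W_J(q)}\le A_{qx}+\frac{w_x}{\Lambda w_{x'}}A_{qx'}\le A_{qx}+\Lambda^{-1/2}\le A'_{qx}.
$$

Determinants and permanents scale alike under row and column scaling. Therefore

$$
|\det G_{I,U}|\le\delta^s\operatorname{per}G'_{I,U}. \tag{3}
$$

We square (3) and sum over $I$ and $U$. Put $\Theta=\sum_{k\ge s}\lambda_k$. By Cauchy–Binet,

$$
s!\sum_{I,U}(\det G_{I,U})^2=\sum_{k_1,\dots,k_s\text{ distinct}}\lambda_{k_1}\cdots\lambda_{k_s}\ge\Theta^s,
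$$

because excluding at most $s-1$ indices leaves a sum of at least $\Theta$.

For the permanents, enlarge the sum to all ordered $s$-tuples of rows and columns, with repetitions allowed. Each original term is then counted $s!^2$ times. Expanding the square and summing over the tuples gives

$$
s!\sum_{I,U}(\operatorname{per}G'_{I,U})^2\le\sum_{\sigma\in S_s}\ \prod_{\text{cycles }c\text{ of }\sigma}\operatorname{tr}\big((G'^\top G')^{|c|}\big).
$$

Each trace is at most $2^{|c|-1}T'$. Since $\sum_\sigma y^{\#\text{cycles}(\sigma)}=y(y+1)\cdots(y+s-1)$, the right side is at most

$$
\prod_{k=0}^{s-1}(T'+2k)\le(2T+2s)^s.
$$

Hence $\Theta\le\delta^2(2T+2s)$. All $\lambda_k\le1$, so $T\le s+\Theta$. Thus $\Theta\le4\delta^2s/(1-2\delta^2)\le8\delta^2s$, and $T\le3s$. ∎

**Lemma A.2.** *However the violating rows are chosen, Step 1 makes at most $2R$ additions and maintains $\ln\det\Sigma^{-1}\le R$, where $R=O(s(\delta/\varepsilon)^2\ell^4)$.*

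*Proof.* Suppose $\nu\ge1$ rows have been added, and let $b$ be their empirical distribution. Then

$$
\Sigma^{-1}=I+\nu\gamma^{-2}A^\top D_bA .
$$

Each addition multiplies the determinant by $1+\gamma^{-2}A_q^\top\Sigma A_q>2$.

Put $p=\lceil64\delta^2s/\gamma^2\rceil$. By Lemma A.1, $D_b^{1/2}A=(G_1+G_2)D_\mu^{1/2}$ with $\operatorname{rank}G_1<s$ and $\|G_2\|_F^2\le8\delta^2s$. Fewer than $p$ columns have $\mu_x>2/p$. Move these columns into the low-rank part. Then $D_b^{1/2}A$ is within squared Frobenius distance $16\delta^2s/p\le\gamma^2/4$ of a matrix of rank at most $s+p$.

So the eigenvalues of $A^\top D_bA$ after the first $s+p$ sum to at most $\gamma^2/4$. Every eigenvalue is at most $1$, since $\|A_q\|_2\le1$. Consequently

$$
\nu\ln2\le\ln\det\Sigma^{-1}\le(s+p)\ln(1+\nu/\gamma^2)+\nu/4 .
$$

Both $\nu$ and $\ln\det\Sigma^{-1}$ are therefore $O\big((s+p)\ln((s+p)/\gamma)\big)$. Finally, $s+p=O(s(\delta/\varepsilon)^2\ell^3)$, and the logarithm is $O(\ell)$ because $s\le L$. ∎

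**Lemma A.3.** *In Step 2, at most $R/\eta^2$ pivots are not free. For every slot $x$ and every vector $a$,*

$$
\sum_{j\text{ free},\,j\ne x}(z^j_x)^2\le4\eta^2,\qquad\sum_{j\text{ free}}(a^\top z^j)^2\le2\,a^\top\Sigma a .
$$

*Proof.* We have $0\prec\Sigma\preceq I$, and every Schur complement inherits these bounds. So all $\sigma_j\le1$, while $\prod_j\sigma_j=\det\Sigma\ge e^{-R}$. This gives the count. The second inequality holds because free pivots have $\sigma_j\ge1/2$.

For the first inequality, let $j^*$ be the last free pivot before $x$. If there is none, the sum is zero. Each pivot $j$ before $x$ lowers the diagonal entry of $x$ by $\sigma_j(z_x^j)^2$. Just before $j^*$ is eliminated, that entry is at least $\sigma_{j^*}\ge1-\eta^2$, by the pivot rule. So the pivots before $j^*$ contribute at most $\eta^2$ in total.

At that moment, $I$ minus the Schur complement is positive semidefinite, and its diagonal entries at $x$ and $j^*$ are at most $\eta^2$. Its $(x,j^*)$ entry is thus at most $\eta^2$ in absolute value. So $j^*$ contributes at most $\eta^4/\sigma_{j^*}\le\eta^2$. Using $\sigma_j\ge1/2$ again finishes the proof. ∎

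**Lemma A.4.** *Suppose a merged block has at most $2n$ slots, each with $\|u_x\|_\infty\le5/4$. For any matrices $\Sigma$ reached during Step 1, the compression succeeds with probability at least $1-\varepsilon/(20L)$.*

*Proof.* (a) By the choice of $n$, at most $4R/\eta^2\le n/4$ slots are not free. Free slots survive independently with probability $1/4$. By Hoeffding's inequality, more than $3n/4$ of them survive with probability at most $e^{-n/16}$.

For (b) and (c), fix one of the $d+1$ coordinates. Stop the process as soon as this coordinate has moved by more than $1/(8h)$ in some slot. Until then all $|u_j|\le2$. Note that $\mathbb E\xi_j=0$ and $|\xi_j|\le3$.

(b) The stopped $u_x$ is a martingale with increments bounded by $6|z_x^j|$. By Azuma's inequality and Lemma A.3, it moves by more than $1/(8h)$ with probability at most $2\exp(-\Omega(h^{-2}\eta^{-2}))$.

(c) When pivot $j$ of class $J$ is processed, the later slots still have their original weights. So $\sum_xH_{qx}w_xu_x$ changes by exactly

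$$
\xi_j\,u_j\,W_J(q)\,A_q^\top z^j .
$$

For a passing row, Lemma A.3 shows that the squared bounds on these martingale increments sum to at most

$$
72\gamma^2\sum_JW_J(q)^2\le72\gamma^2W_B(q)^2.
$$

The total change exceeds $\tau W_B(q)$ with probability at most $2\exp(-\tau^2/(144\gamma^2))$.

The bounds in (b) and (c) are both $2\exp(-\Omega(C^2\ell))$. A union bound over $d+1$ coordinates, at most $L$ slots and at most $mL$ rows completes the proof. ∎

**Proof of Theorem 1, upper bound.** For a block $B$ and a future row $q$, compare the stored sum $\sum_xH_{qx}w_xu_x$ with the true sum $\sum_xH_{qx}c_x(v_x,1)$ over all tokens of $B$. Let $Z_B(q)$ be the last coordinate of the true sum. We prove two statements for blocks of length $2^k$, by induction on $k<h$.

- Each stored vector is within $(k+1)/(4h)$ of its exact value at insertion, in every coordinate.
- The stored and true sums differ by at most $40(k+1)\tau Z_B(q)$ in every coordinate.

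Both hold for $k=0$. At a merge, the first statement gives $\|u_x\|_\infty\le5/4$. So a successful outcome exists by Lemma A.4, and every future row passes.

The first statement also shows that the last coordinate of each $u_x$ is at least $1/4$. By the second, the last coordinate of the stored sum is at most $2Z_B(q)$. Hence $W_B(q)\le8Z_B(q)$. Compression adds an error of at most $\tau W_B(q)$, and rounding adds at most $4\tau W_B(q)$. The total is at most $40\tau Z_B(q)$. Each vector moves by at most $1/(8h)+\tau\le1/(4h)$. This completes the induction.

Now sum over the blocks, and over $\alpha$ with the nonnegative coefficients $\phi_{i\alpha}$. The numerator and denominator of $y_i$ are each correct to within $\varepsilon/4$ times the true denominator. The error of their ratio is at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$.

There are at most $hn$ slots. Each needs $O(\log L+\log|\mathcal K|+\log\log\Lambda+d\log(1/\tau))$ bits. ∎

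**Proof of Theorem 1, lower bound.** We use two classical facts. Every strictly positive square matrix can be made doubly stochastic by positive row and column scalings (Sinkhorn, 1964). Every doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k\ge e^{-k}$ (Egorychev, 1981; Falikman, 1981).

Let $\delta=15\varepsilon$, and let $X$ witness $k=\kappa(\delta)$. It has no zero row, so $X^\Lambda$ is strictly positive. Choose $\rho$ and $c$ so that $D_\rho X^\Lambda D_c$ is doubly stochastic. Then $1/c_b=\sum_a\rho_aX^\Lambda_{ab}$. Entries in a row of $X^\Lambda$ differ by a factor of at most $\Lambda$, so we may rescale to make all $c_b\in[1/\Lambda,1]$.

Let $A$ be $XD_c$ with its rows normalized to sum to one. Row $a$ of $XD_c$ sums to at most $1/\rho_a$. Therefore

$$
|\det A|\ge|\det X|\prod_a\rho_a\prod_bc_b\ge e^{-k}\frac{|\det X|}{\operatorname{per}X^\Lambda}>(\delta/e)^k .
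$$

Give position $j_b$ the key $c_b\psi_b$, and give all other positions gain zero. Let the $k\times d$ matrix $V$ of the values at $j_1,\dots,j_k$ have independent uniform entries in $[-1,1]$. For the query $e_{\alpha_a}$ at position $i_a$, the correct output is row $a$ of $AV$.

Suppose the decoder has $B$ bits of memory. From its state after position $j_k$ and its random bits, we can run each of these $k$ continuations. This produces a matrix $\hat Y$ whose entries have expected error at most $\varepsilon$. The random bits are independent of $V$, so $I(V;\hat Y)\le B\ln2$.

The differential entropy of $AV$ is $dk\ln2+d\ln|\det A|$. A real variable with mean absolute value at most $\varepsilon$ has entropy at most $\ln(2e\varepsilon)$. So the entropy of $AV$ given $\hat Y$ is at most $dk\ln(2e\varepsilon)$. Subtracting,

$$
B\ln2\ge dk\ln\frac{\delta}{e^2\varepsilon}=dk\ln\frac{15}{e^2}>dk\ln2 .\qquad∎
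$$

## B Proof of Theorem 2

**Sampling.** Put $\zeta=\varepsilon^2/(Csh^4)$. In each iteration of Step 1, and for each $0\le g<h$, sample $\lceil C\ell/\zeta\rceil$ fresh offsets uniformly from $[2^g,2^{g+1})$. For each offset, test the $m$ rows at position $t_B$ plus that offset, ignoring positions beyond $L$. Add a violating row if one is found, and stop otherwise.

By Lemma A.2 there are $O(R)$ iterations. Each token triggers at most $h$ merges, so the time bound follows.

Call a position $i>t_B$ *bad* for a compression if some row $(i,\alpha)$ does not pass. Call the sampling *accurate* if, for each $g$, at most $\zeta2^g$ bad positions have $i-t_B\in[2^g,2^{g+1})$. One round of samples misses a violating fraction $\zeta/4$ with probability at most $e^{-C\ell/4}$. By a union bound and Lemma A.4, with probability at least $1-\varepsilon/10$, all samplings are accurate and all compressions succeed. Here (b) maintains the hypothesis of Lemma A.4. Call this event $\mathcal E$.

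**Error decomposition.** Let $\chi_{B,i}$ indicate that the sampling for $B$ is accurate and that $i$ is bad for $B$. On $\mathcal E$, a compression changes the sum of any row by at most $10W_B(q)$, since vectors are bounded by $2$ and weights grow at most fourfold.

Let $P_{ix}$ be the true attention weight of token $x$ at position $i$, and let $Z_i$ be the true denominator. Let $w_x^B$ be the weight of $x$ on entering the compression of $B$, or zero if $x$ was deleted. On $\mathcal E$, the errors in the numerator and denominator at position $i$ are at most $\Delta_iZ_i$, where

$$
\Delta_i=\sum_{B:\,t_B<i}(\tau+10\chi_{B,i})\sum_{x\in B,\;c_x>0}P_{ix}\frac{w_x^B}{c_x}.
$$

Each weight is a supermartingale, so $\mathbb Ew^B_x\le2c_x$. The terms with $\tau$ therefore have total expectation at most $2h\tau$.

**Bad positions.** Fix a block length and a scale $g$. For $x\in B$, put

$$
\beta_{ix}=\mathbb E[\chi_{B,i}w_x^B]/c_x\quad\text{if } i-t_B\in[2^g,2^{g+1}),
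$$

and put $\beta_{ix}=0$ otherwise. Then $\beta_{ix}\le2$ and $\sum_i\beta_{ix}\le2\zeta2^g$. Hence $\sum_i\beta_{ix}^2\le4\zeta2^g$.

Group the blocks by $k=\lceil t_B/2^g\rceil$. The tokens of one group lie at positions at most $k2^g$. The relevant queries lie in $k2^g<i<(k+2)2^g$. Split the tokens of the group into two classes with gain ratios at most $\sqrt\Lambda$.

For one class $J$, define $A$ by (1), using the original gains as weights. For the relevant rows $q=(i,\alpha)$, put $p_q=\phi_{i\alpha}W_J(q)/Z_i$. Then

$$
P_{ix}=\sum_\alpha p_qA_{qx},\qquad\sum_\alpha p_q\le1,\qquad\sum_qp_q\le2^{g+1}.
$$

If $p\ne0$, apply Lemma A.1 with $b$ proportional to $p$. By Cauchy–Schwarz,

$$
\sum_{i,x}P_{ix}\beta_{ix}\le\Big(\sum_{q,x}\frac{p_qA_{qx}^2}{\mu_x}\Big)^{1/2}\Big(\sum_{q,x}p_q\mu_x\beta_{ix}^2\Big)^{1/2}\le(3s\,2^{g+1})^{1/2}(8\zeta2^g)^{1/2}\le7\cdot2^g\sqrt{s\zeta}.
$$

There are two classes, at most $2L/2^g$ groups, $h$ scales and $h$ block lengths. Thus

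$$
\frac1L\sum_i\mathbb E\Delta_i\le2h\tau+280h^2\sqrt{s\zeta}.
$$

**Conclusion.** The clipped output always has error at most $2$. On $\mathcal E$ its error is at most $4\Delta_i$: this is immediate if $\Delta_i\ge1/2$, and otherwise the error is at most $2\Delta_i/(1-\Delta_i)$. The mean error is therefore at most

$$
8h\tau+1120h^2\sqrt{s\zeta}+\varepsilon/5\le\varepsilon.\qquad∎
$$

## C Proofs of Propositions 1 and 2

For $\beta\ge1$ and $\theta=e^{-\beta}$, let $E$ be the $k\times k$ matrix with $E_{ab}=1$ for $b\le a$ and $E_{ab}=\theta$ for $b>a$.

**Lemma C.1.** *If $k\ge\beta$, then $\det E\ge2^{-k}$ and*

$$
\Big(\frac k{4e\beta}\Big)^k\le\operatorname{per}E\le\Big(\frac{4k}\beta\Big)^k .
$$

*Proof.* Subtracting consecutive rows gives $\det E=(1-\theta)^{k-1}$. The permanent counts permutations by excedances, so it is an Eulerian polynomial. Euler's identity gives

$$
\operatorname{per}E=(1-\theta)^{k+1}\sum_{j\ge1}j^k\theta^{j-1}\ge2^{-k-1}\int_0^\infty x^ke^{-\beta x}\,dx=\frac{k!}{(2\beta)^{k+1}}.
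$$

The lower bound follows from $2\beta\le2^k$ and $k!\ge(k/e)^k$.

For the upper bound, put $y_b=e^{\beta b/k}$. Summing geometric series gives

$$
(Ey)_a\le\frac{y_a+\theta y_k}{1-e^{-\beta/k}}\le\frac{4k}{\beta}\,y_a.
$$

Now use $\operatorname{per}E\cdot\prod_by_b\le\prod_a(Ey)_a$. ∎

**Proof of Proposition 1.** Let $X$ be a cut matrix of size $k$.

*Rows 1 and 2.* In row 1, $X$ has rank at most $l$. For PermuteFormer, take the $m$ basis queries at position $m+1$. At each position $j\le m$, take the basis key that $\mathbf K(m+1-j)$ maps to a multiple of $e_j$. Then $X$ is diagonal, and each row sum of $X^\Lambda$ is less than twice its diagonal entry. So $\det X>2^{-m}\operatorname{per}X^\Lambda$.

*Rows 3 and 4.* Here $\operatorname{per}X^\Lambda\ge k!\ge(k/e)^k$. After subtracting consecutive columns, each row has $\ell_1$ norm at most $F+V$, so $|\det X|\le(F+V)^k$. Hadamard's inequality gives $|\det X|\le(F\sqrt k)^k$.

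*Row 5.* We may assume $k\ge\beta$. Order the columns from newest to oldest, so that the rows of $X$ are non-increasing. Then $X=\Gamma Y$, where $\Gamma\ge0$ and $Y$ is the lower triangular matrix of ones. The maximum of row $a$ of $X$ is $\sum_b\Gamma_{ab}$. Each entry of $X^\Lambda$ is at least $\theta$ times its row maximum, so $X^\Lambda\ge\frac12\Gamma E$ entrywise. Permanents of nonnegative matrices are supermultiplicative. Hence

$$
\operatorname{per}X^\Lambda\ge2^{-k}\operatorname{per}\Gamma\,\operatorname{per}E\ge|\det X|\Big(\frac k{8e\beta}\Big)^k .
$$

*Tightness.* Let $f(t)=1$ for $t\le\omega$ and $f(t)=e^{-\beta}$ afterwards. Take $\delta\le1/16$ and $k=\lceil\beta/(16\delta)\rceil$. Use keys at $1,\dots,k$ and queries at $\omega+1,\dots,\omega+k$. After reversing the order of rows and columns, $X=X^\Lambda=E$. Lemma C.1 gives

$$
\frac{|\det X|}{\operatorname{per}X^\Lambda}\ge\Big(\frac\beta{8k}\Big)^k>\delta^k.
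$$

For a hard window, $\det X=1$ and $X^\Lambda=E$ with $\beta=\ln\Lambda$, so the same bound holds. The step with $\beta=1$, multiplied by $e$, attains the order in row 3.

For row 4, let $p\le L/2$ be an odd prime. Put $f(t)=2$ if $t$ is a square modulo $p$, including zero, and $f(t)=1$ otherwise. Keys at $1,\dots,p$ and queries at $p+1,\dots,2p$ give a circulant matrix. Gauss sums have modulus $\sqrt p$, so all its eigenvalues have modulus at least $(\sqrt p-1)/2\ge\sqrt p/6$. Its permanent is at most $(2p)^p$. Hence $\kappa(\delta)\ge p$ whenever $p<(12\delta)^{-2}$, and Bertrand's postulate supplies such a prime of order $\delta^{-2}$. ∎

**Proof of Proposition 2.** Suppose the state has $k$ rows. Put $g(i,j)=o_i^\top G_i\cdots G_{j+1}b_j$. The output is

$$
\frac{\sum_jg(i,j)c_jv_j}{\sum_jg(i,j)c_j}.
$$

An input with a single nonzero gain shows that $g(i,i)\ne0$. Put $\rho_{ij}=g(i,j)/g(i,i)$.

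Let only tokens $j<i$ have nonzero gains, with $c_j=1$. In one value coordinate, take $v_j=1$ and $v_i=0$. The output there is $\rho_{ij}/(\rho_{ij}+c_i)$.

- If $i-j\le\omega$, take $c_i=1$. The target is $1/2$, which forces $\rho_{ij}\in[7/8,8/7]$.
- If $i-j>\omega$, take $c_i=1/\Lambda$. The target is $0$, which forces $|\rho_{ij}|\le1/(29\Lambda)$.

The matrix $(\rho_{\omega+a,\,j})_{a,j\in[\omega]}$ factors through the state at time $\omega$, so its rank is at most $k$. Let $U$ be its upper triangular part, including the diagonal. Then $\det U\ge(7/8)^\omega$ and $\|U\|\le8\omega/7$. The remaining part has norm at most $\omega/(29\Lambda)\le1/(116\omega)$. So all but $k$ singular values of $U$ are at most $1/(116\omega)$. If $k\le\omega/2$, then

$$
\Big(\frac78\Big)^\omega\le\Big(\frac{8\omega}7\Big)^k\Big(\frac1{116\omega}\Big)^{\omega-k}\le\Big(\frac8{812}\Big)^{\omega/2}<10^{-\omega},
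$$

a contradiction. ∎
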